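# Misclassification excess risk bounds for misspecified 1-bit matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the entries of a binary matrix can be predicted in polynomial time when no model for the labels is correct. The benchmark is the best classifier of the form $\operatorname{sign}(X)$ with $\operatorname{rank}X\le r$. Let $n$ be the sample size and $d$ the sum of the dimensions. We prove that nuclear-norm penalization has misclassification excess risk $O((d/n)^{1/r})$ for every $r\ge3$, with no link function, margin or entry bound. This is much slower than the rate of exhaustive search, yet the exponent is sharp: for every fixed rank and $n$ up to order $d^{3/2}$, we prove a matching lower bound for low-degree polynomial methods. Under the low-noise condition, where the statistical rate is $rd/n$ up to a logarithm, such methods still cannot attain an exponent better than about $1/\sqrt r$. Finally, assuming exponential hardness of Learning With Errors, we show for slowly growing rank that both barriers hold for every polynomial-time classifier, up to a factor $\log\log d$ in the exponent.

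## 1 Introduction

In 1-bit matrix completion one sees a few entries of a matrix of votes, ratings or survey answers and must predict the others. The standard theory begins with Davenport et al. (2014). It assumes that $\mathbb P(Y_{ij}=1)=f(X^*_{ij})$, where the link $f$ is known, $X^*$ has rank $r$, and $\|X^*\|_\infty\le\gamma$. Convex programs then estimate $X^*$ accurately (Cai & Zhou, 2013; Klopp et al., 2015; Alaya & Klopp, 2019).

For prediction, the relevant quantity is the probability of a wrong label. Mai (2023) obtained a misclassification excess risk of order $C_\gamma rd/n$ for nuclear-norm penalization, in the logistic model under a low-noise condition. That paper closes by asking what happens when the model is misspecified.

In classification theory the question has a standard form. One makes no assumption on the labels and competes with the best classifier that the model could have produced, here the best $\operatorname{sign}(X)$ with $\operatorname{rank}X\le r$. With unlimited computation, dropping the model costs little. We show that for efficient methods the rank moves from the constant into the exponent, and we identify that exponent.

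### Related works and contributions

Model-free bounds for low-rank classifiers go back to Srebro, Alon and Jaakkola (2004). Lee and Wang (2021) and Lee et al. (2021) obtained rates under sign-rank and noise conditions. These results concern exact minimizers of rank-constrained problems, for which no efficient algorithm is known.

Guarantees for convex methods use other benchmarks. Srebro and Shraibman (2005) compete in a margin loss with matrices of small norm. The hinge-loss bounds of Cottet and Alquier (2018) and Alquier, Cottet and Lecué (2019) need a low-rank matrix that is good for the hinge loss. This is more restrictive: the sign of a rank-two matrix can have full rank, and its margin can be arbitrarily small. Hazan, Kale and Shalev-Shwartz (2012) treat the triangular patterns that arise in rank two.

Hardness results for matrix completion, such as Hardt et al. (2014) and Chawin and Haviv (2025), choose the observed positions adversarially and restrict the rank of the output. The closest average-case result is the low-degree bound of Luo and Gao (2024) for block models. Its Kesten–Stigum threshold corresponds in our problem to the exponent $1/2$, whatever the rank.

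The table summarizes our results. The first column is known, and logarithmic factors are omitted.

| | Exhaustive search | Nuclear norm (Theorem 1) | Low-degree lower bound (Theorems 2, 3) | Lower bound under LWE (Theorem 4) |
|---|---|---|---|---|
| Arbitrary labels | $\sqrt{rd/n}$ | $(d/n)^{1/r}$ | $(d/n)^{1/r}$ | $d^{-O(\log\log d)/r}$ |
| Low noise | $rd/n$ | $(d/n)^{1/r}$ | $(d/n)^{1/(\sqrt r-3/2)}$ | $d^{-O(\log\log d)/\sqrt r}$ |

All our lower bounds use uniform sampling, and none restricts the rank of the output.

### Notation and organization of the paper

For $m_1\times m_2$ matrices put $d=m_1+m_2$, $m=\min(m_1,m_2)$ and
$$\langle A,B\rangle=\frac1{m_1m_2}\sum_{i,j}A_{ij}B_{ij}.$$
The operator, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. We set $\operatorname{sign}(0)=1$ and write $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$. The constant $C$ may change from line to line.

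Section 2 gives the model and the estimator. Section 3 states the results and Section 4 concludes. The proofs are in Appendix A.

## 2 Model and Method

### 2.1 One-bit matrix completion without a link function

The labels $Y_{ij}\in\{-1,1\}$ are independent, with an arbitrary mean matrix $\mu\in[-1,1]^{m_1\times m_2}$. Each position belongs to $\Omega$ independently with probability $p=n/(m_1m_2)$. We observe $\Omega$ and $(Y_{ij})_{(i,j)\in\Omega}$, so each entry is seen at most once.

For a real matrix $G$ define
$$R(G)=\tfrac12\bigl(1-\langle\mu,G\rangle\bigr).$$
If $G$ is a sign matrix, this is its probability of misclassifying a fresh label at a uniform position. Let
$$\mathcal S_r=\{\operatorname{sign}(X):\operatorname{rank}X\le r\},\qquad R_r^*=\min_{S\in\mathcal S_r}R(S),\qquad \operatorname{excess}_r(\hat\eta)=\mathbb ER(\hat\eta)-R_r^*.$$
If the Bayes classifier $\operatorname{sign}(\mu)$ lies in $\mathcal S_r$, as in the logistic model, this is the usual excess risk.

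We use the hinge loss with a nuclear-norm penalty, as in Alquier, Cottet and Lecué (2019):
$$\hat G\in\operatorname*{arg\,min}_{\|G\|_\infty\le1}\ \frac1{2n}\sum_{(i,j)\in\Omega}(1-Y_{ij}G_{ij})+\lambda\|G\|_*,\qquad \hat\eta^{\,\rm nu}_{ij}=\operatorname{sign}(\hat G_{ij}-\xi).\tag{1}$$
The threshold $\xi$ is uniform on $[-1,1]$ and independent of the data, so $\mathbb ER(\hat\eta^{\,\rm nu})=\mathbb ER(\hat G)$. The program is convex and does not involve $r$.

### 2.2 On the statistical error

We also consider the following link-free form of the low-noise condition.

**Assumption (LN).** We have $\operatorname{sign}(\mu)\in\mathcal S_r$, and $|\mu_{ij}|\ge1/c$ for all $i,j$.

It is known that $\log|\mathcal S_r|\le Crd\log d$ (Srebro, Alon & Jaakkola, 2004). By the standard argument with Bernstein's inequality and a union bound, minimizing the number of errors over $\mathcal S_r$ gives excess risk $O(\sqrt{rd\log d/n})$ in general and $O(c\,rd\log d/n)$ under (LN). These rates serve only for comparison.

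## 3 Misclassification excess risk bounds

### 3.1 Misclassification excess risk bound

**Theorem 1.** *There are absolute constants $C$ and $C_*$ with the following property. Let $n\ge m\log d$ and $\lambda=C_*/\sqrt{nm}$. For every $\mu$ and every $r\ge3$,*
$$\operatorname{excess}_r(\hat\eta^{\,\rm nu})\le C\Bigl(\frac dn\Bigr)^{1/r}.$$
*For $r=2$ the bound is $C\sqrt{d/n}\,\log(e+n/d)$.*

**Remark 1.** This is an oracle inequality for the misclassification risk itself, with leading constant one. It covers every unknown link that preserves signs, as well as the logistic model with unbounded entries.

### 3.2 Sharp rate

From now on $m_1=m_2=m$. Given a prior on $\mu$, a *rule of degree $\Delta$* is a real matrix $g$, depending on the data, with two properties:

- For each value of $\Omega$, every entry of $g$ is a polynomial of degree at most $\Delta$ in the observed labels.
- $\mathbb E\langle g,g\rangle\le1$, where the expectation includes the prior.

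The coefficients may depend arbitrarily on $\Omega$ and on the prior. The mean prediction of any randomized classifier is a rule of some degree and has the same expected risk, so the degree is the only restriction. Polylogarithmic degree is the customary proxy for polynomial time. Wein (2025) discusses the evidence for this proxy and its limitations.

**Theorem 2.** *Fix $r\ge2$. There is $c_r>0$ such that the following holds for all large $m$. If $m\le n\le m^{3/2}$ and $1\le\Delta\le m^{1/(12r)}$, there is a prior on $\mu$ under which every rule $g$ of degree $\Delta$ satisfies*
$$\mathbb E\bigl[R(g)-R_r^*\bigr]\ge c_r\Bigl(\frac d{\Delta^6n}\Bigr)^{1/r}.$$

**Remark 2.** For polylogarithmic $\Delta$, Theorems 1 and 2 match up to logarithmic factors in every rank $r\ge2$. In this range of $n$, excess risk $\varepsilon$ takes about $d/\varepsilon^r$ entries, against $rd/\varepsilon^2$ for exhaustive search.

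**Remark 3.** The prior makes $\mu$ oscillate inside a strip of width about $\varepsilon$ around the decision boundary of a rank-$r$ classifier. That classifier gains order $\varepsilon$ over guessing. The oscillation and the curvature of the boundary reduce the operator norm of the underlying kernel to order $\varepsilon^{r/2}$, which meets the sampling noise $\sqrt{d/n}$ at $\varepsilon=(d/n)^{1/r}$. The main work is to extend this spectral heuristic to all subgraph statistics.

### 3.3 Bounds with the low-noise assumption

**Theorem 3.** *Fix $r\ge6$, and let $s$ be the largest integer with $s(s+1)\le r$, so that $s>\sqrt r-3/2$. For $m,n,\Delta$ as in Theorem 2, there is a prior supported on matrices satisfying (LN) with $c=16$ under which every rule $g$ of degree $\Delta$ satisfies*
$$\mathbb E\bigl[R(g)-R_r^*\bigr]\ge c_r\Bigl(\frac d{\Delta^6n}\Bigr)^{1/s}.$$

**Remark 4.** Here $R_r^*$ is the Bayes risk, and all label probabilities lie in $[1/4,3/4]$. Thus low noise and a low-rank Bayes classifier do not give low-degree methods the fast rate of Mai (2023). They do not give any power of $d/n$ that is uniform in $r$.

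### 3.4 Bounds for all polynomial-time classifiers

To remove the restriction on the degree we use Learning With Errors (Regev, 2009).

**Assumption (LWE).** There are constants $c_0,C_0>0$ and, for each $\ell$, integers $B\ge1$ and $q\le\ell^{C_0}$ with $\ell B/q\to0$, and a distribution $\chi$ on $\{-B,\dots,B\}$, with the following property. Draw $\sigma\sim\chi^{\otimes\ell}$. Form pairs $(a,\ a\cdot\sigma+e\bmod q)$ with independent uniform $a\in\mathbb Z_q^\ell$ and independent $e\sim\chi$. For all large $\ell$, no circuit of size $2^{c_0\ell}$ distinguishes a list of such pairs from a list of uniform pairs with advantage greater than $2^{-c_0\ell}$.

This is exponential hardness of LWE in the usual short-secret form (Applebaum et al., 2009). A standard choice is a prime $q\approx\ell^4$ and a discrete Gaussian of width $\ell$ truncated at $B=\ell^2$.

**Theorem 4.** *Assume (LWE). Let $k=k(m)$ be integers with $k/\log\log m\to\infty$ and $k\le\log m$. For every randomized polynomial-time classifier $\hat\eta$ there is a constant $C$ such that, for all large $m$,*
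$$\sup_\mu\ \operatorname{excess}_r(\hat\eta)\ge m^{-C(\log\log m)/k}$$
*in each of the following cases.*

1. *$r=k+1$, $n\le m^2$, and $\mu$ is arbitrary.*
2. *$r=(k+1)(k+2)/2$, $n\le m^2/2$, and $\mu$ satisfies (LN) with any fixed $c>1$.*

**Remark 5.** For these ranks and $n\ge m^{1+\alpha}$ with $\alpha>0$ fixed, no polynomial-time method improves the exponent of Theorem 1 by more than a factor $O(\log\log m)$. In case 2, take $k=\lceil(\log\log m)^2\rceil$ and observe half the matrix. Exhaustive search then has excess risk at most $m^{-1+o(1)}$, whereas every polynomial-time classifier has worst-case excess risk $m^{-o(1)}$.

## 4 Conclusion

Under arbitrary misspecification, nuclear-norm penalization competes with the best rank-$r$ classifier at the rate $(d/n)^{1/r}$. For fixed rank and $n\le m^{3/2}$, no low-degree rule has a better exponent. For slowly growing rank, (LWE) gives the same conclusion for all polynomial-time classifiers, up to a factor $\log\log d$ in the exponent.

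Three questions are not settled here. Under (LN), our exponents $1/r$ and about $1/\sqrt r$ do not match. For fixed rank, the lower bounds do not cover $n>m^{3/2}$. Finally, our hard instances do not use a monotone link, and monotonicity may allow faster rates.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

The first lemma chains along Haussler's packing bound, a device familiar from discrepancy theory (Matoušek, 1995).

**Lemma 1.** *There is an absolute constant $C_1\ge1$ such that, for every $S\in\mathcal S_r$ with $r\ge2$ and every integer $L\ge0$, some sign matrix $G$ differs from $S$ on at most a fraction $2^{-L}$ of the entries and satisfies*
$$\|G\|_*\le\sqrt{m_1m_2}\;C_1^{r/2}\sum_{l=0}^L2^{l(r-2)/2}.$$

*Proof.* Write $S_{ij}=\operatorname{sign}(u_i\cdot v_j)$ with $u_i,v_j\in\mathbb R^r$. After positive rescaling, the first coordinate of each $u_i$ is $-1$, $0$ or $1$. This splits the rows into three families. Each family consists of signs of a fixed function of $j$ plus a member of a vector space of dimension at most $r-1$. It therefore has VC dimension at most $r-1$ (Wenocur & Dudley, 1981).

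By Haussler (1995), a family of VC dimension at most $V$ that is $\delta$-separated in normalized Hamming distance has at most $e(V+1)(2e/\delta)^V$ members. So the rows of $S$ have a $2^{-l}$-net of size at most $N_l=3er(2e\,2^l)^{r-1}$. For $l=0$ a single row suffices.

Let $G_l$ replace each row by a nearest element of this net. Then $\|G_0\|_*=\sqrt{m_1m_2}$. The matrix $G_l-G_{l-1}$ has rank at most $2N_l$ and squared Frobenius norm at most $12\cdot2^{-l}m_1m_2$. Hence
$$\|G_l-G_{l-1}\|_*\le\sqrt{24N_l2^{-l}m_1m_2}\le\sqrt{m_1m_2}\;C_1^{r/2}2^{l(r-2)/2}.$$
Take $G=G_L$. ∎

Put $\Xi_{ij}=\mathbf 1_{(i,j)\in\Omega}Y_{ij}-p\mu_{ij}$. These entries are independent, centered and bounded by $2$. Their variances sum to at most $n/m$ along every row and column. By Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13), applied to the symmetric dilation,
$$\|\Xi\|\le C\bigl(\sqrt{n/m}+\sqrt{\log d}\bigr)$$
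with probability at least $1-1/d$. For $C_*$ large, the right side is at most $2n\lambda$.

Up to a term not depending on $G$, the objective in (1) is
$$R(G)-\frac1{2n}\operatorname{tr}(\Xi^\top G)+\lambda\|G\|_*.$$
On the event above, the middle term is at most $\lambda\|G\|_*$ in absolute value. So $R(\hat G)\le R(G)+2\lambda\|G\|_*$ for every feasible $G$.

Apply Lemma 1 to a minimizer of $R$ over $\mathcal S_r$. Since $\lambda\sqrt{m_1m_2}\le C_*\sqrt{d/n}$, we obtain
$$\operatorname{excess}_r(\hat\eta^{\,\rm nu})\le2^{-L}+C\sqrt{\frac dn}\;C_1^{r/2}\sum_{l=0}^L2^{l(r-2)/2}+\frac1d.\tag2$$
We may assume $n\ge d$, and we have $1/d\le d/n$. For $r=2$ take $L=\lceil\log_2(n/d)\rceil$.

For $r\ge3$ put $x=C_1(d/n)^{1/r}$. The claim is trivial if $x\ge1$. Otherwise choose $\delta=2^{-L}\in[x,2x]$. The sum in (2) is at most four times its last term, so the first two terms of (2) are at most $\delta+C\delta(x/\delta)^{r/2}\le Cx$. ∎

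### A.2 The prior and its moments

Let $s=r$ for Theorem 2, and let $s$ be as stated for Theorem 3. Put $k=s-2\ge0$. In Sections A.2–A.4, constants depend only on $s$. Set
$$D=n/m,\qquad\omega=\bigl\lceil(K\Delta^6D)^{1/s}\bigr\rceil,$$
where the constant $K$ is chosen in Section A.3 and is large enough that $\omega>2s(s+1)+1$. The hypotheses give $\omega=O(m^{(s+1)/(2s^2)})$. Hence, for large $m$,
$$\omega^s\le\omega^{2s-2}\le m,\qquad p\omega=O(m^{-1/8}).\tag3$$

Define real coefficients $\alpha_j$ by
$$\Phi(u)=\frac{4^s}{2\binom{2s}s}\Bigl[\sin^{2s}(\pi u)+\sin^{2s}\bigl(\pi(s+1)u\bigr)\Bigr]=\sum_{|j|\le s(s+1)}\alpha_je^{2\pi iju}.$$
We have $\sin^{2s}(\pi u)=4^{-s}\sum_{|j|\le s}(-1)^j\binom{2s}{s+j}e^{2\pi iju}$, and the two terms of $\Phi$ share only the frequency zero. Therefore $\alpha_0=1$ and $|\alpha_j|\le1/2$ for $j\ne0$.

Let $\psi$ be the $1$-periodic function equal to $\alpha_j$ where $\|u-j/\omega\|_{\mathbb T}<1/(2\omega)$, for $|j|\le s(s+1)$, and equal to zero elsewhere. Its Fourier coefficients are $\hat\psi(0)=\Phi(0)/\omega=0$ and $\hat\psi(l)=\Phi(l/\omega)\sin(\pi l/\omega)/(\pi l)$. Thus, for $l\ne0$,
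$$|\hat\psi(l)|\le\frac C\omega\,w(l)\min\Bigl(1,\frac{|l|}\omega\Bigr)^k,\qquad w(l)=\min\Bigl(1,\frac\omega{|l|}\Bigr).\tag4$$

Draw $t_i$ and $z_j$ uniformly from $[0,1)$. Draw the coordinates of $x_i,y_j\in\mathbb R^k$ from the symmetric triangular density on $[-1/(3s),1/(3s)]$. All these variables are independent. Define
$$\theta_{ij}=t_i-z_j+x_i\cdot y_j,\qquad W_{ij}=\psi(\theta_{ij}),\qquad\mu_{ij}=\mu_0-W_{ij}/4,$$
with $\mu_0=0$ for Theorem 2 and $\mu_0=3/16$ for Theorem 3. Then $|x_i\cdot y_j|\le1/8$ and $|\mu_{ij}|\le1/2$. Since $\theta_{ij}$ is uniform modulo one,
$$\mathbb EW_{ij}=0,\qquad\mathbb P(W_{ij}=1)=1/\omega,\qquad\mathbb EW_{ij}^2\le C/\omega.\tag5$$

We view a set $H$ of positions as a bipartite graph on the rows and columns it meets. Its *cycle rank* is
$$\beta(H)=\#\text{edges}-\#\text{vertices}+\#\text{components}.$$
A matching is *uniquely restricted* if it has no alternating cycle. Equivalently, it is the only perfect matching of the subgraph induced by its vertices (Golumbic, Hirst & Lewenstein, 2001). The next lemma is modelled on bounds for the nullity of a graph in terms of its cycle rank; compare Ma, Wong and Tian (2016).

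**Lemma 2.** *A simple bridgeless bipartite graph with $h$ edges and cycle rank $\beta$ has a uniquely restricted matching with at least $h/2-\beta$ edges.*

*Proof.* Every block is 2-connected. Root each component at a vertex, and let $u_B$ be the vertex of the block $B$ closest to the root. The sets $V(B)\setminus\{u_B\}$ are disjoint. Both $h$ and $\beta$ are additive over blocks, and every cycle lies in one block. So it suffices to find, in each block $B$, a uniquely restricted matching that avoids $u_B$ and has at least $h_B/2-\beta_B$ edges.

We use the $st$-numbering theorem (Lempel, Even & Cederbaum, 1967). The vertices of a 2-connected graph can be numbered $1,\dots,v$ so that a prescribed edge joins $1$ to $v$ and every other vertex has both a smaller and a larger neighbor. Number $B$ in this way with $u_B=1$.

For $x<v$ let $\operatorname{top}(x)>x$ be the largest neighbor of $x$ in $B$. The $v-1$ edges $\{x,\operatorname{top}(x)\}$ are distinct, and $\beta_B$ edges remain. A vertex $y\ne1$ outside the image of $\operatorname{top}$ has a smaller neighbor, so it is the larger endpoint of a remaining edge. The image therefore has at least $v-1-\beta_B=h_B-2\beta_B$ elements.

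For each $y$ in the image choose a preimage $x\ne1$. This is possible because $\operatorname{top}(1)=v=\operatorname{top}(v-1)$. At least half of the chosen pairs $(x,y)$ have $x$ on the same side of the bipartition, and these form a matching that avoids $u_B$.

An alternating cycle would give pairs $(x_a,y_a)$, indexed cyclically, with $y_{a+1}\ne y_a$ adjacent to $x_a$. Then $y_{a+1}<\operatorname{top}(x_a)=y_a$ for every $a$, which is impossible. ∎

**Lemma 3.** *Let $H$ have $h\ge1$ edges and cycle rank $\beta$. If $H$ has a bridge, then $\mathbb E\prod_{e\in H}W_e=0$. Otherwise*
$$\Bigl|\mathbb E\prod_{e\in H}W_e\Bigr|\le(Ch)^h\,\omega^{-sh/2+(s-1)\beta}.$$

*Proof.* The Fejér means of $\psi$ are bounded by one, converge almost everywhere, have mean zero and satisfy (4). By dominated convergence we may replace $\psi$ by one of them, so that all Fourier sums are finite.

Expand each factor, with frequency $l_e\ne0$ on the edge $e$. Let $L$ be the matrix with entries $l_e$ on $H$ and zero elsewhere. Averaging over $t$ and $z$ removes every term except those in which all row and column sums of $L$ vanish. These $L$ are the nowhere-zero integer circulations on $H$, with edges oriented from rows to columns. A circulation vanishes on every bridge, which proves the first claim. In general,
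$$\mathbb E\prod_{e\in H}W_e=\sum_{L}\ \prod_{e\in H}\hat\psi(l_e)\ J(L)^k,\qquad J(L)=\mathbb E\,e^{2\pi i\,x^\top Ly},\tag6$$
where $x,y\in\mathbb R^m$ have independent triangular coordinates.

*The oscillatory factor.* The triangular density is at most $3s$. Its Fourier transform $\varphi$ satisfies $0\le\varphi\le1$ and $\int\varphi=3s$. Let $M$ be the matching of Lemma 2, with row set $I$ and column set $I'$. Averaging over $y$ gives
$$0\le J(L)\le\mathbb E\prod_{j\in I'}\varphi\bigl((L^\top x)_j\bigr).$$
Because $M$ is uniquely restricted, $|\det L_{I,I'}|=\prod_{e\in M}|l_e|$. Fix the coordinates of $x$ outside $I$ and change variables from $x_I$ to $(L^\top x)_{I'}$. This gives
$$J(L)\le(3s)^{2|M|}\prod_{e\in M}|l_e|^{-1}.$$
By (4), the absolute value of (6) is now at most
$$C^h\,\omega^{-h-k|M|}\sum_L\prod_{e\in H}w(l_e).\tag7$$

*The sum over circulations.* For each edge $f$ choose a maximal spanning forest $T_f$ containing $f$. Every edge lies outside at most $h-1$ of these forests. Since $w\le1$, the inequality of arithmetic and geometric means gives
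$$\prod_ew(l_e)\le\prod_f\prod_{e\notin T_f}w(l_e)^{1/(h-1)}\le\frac1h\sum_f\prod_{e\notin T_f}w(l_e)^{h/(h-1)}.$$
A circulation is determined by its values on the $\beta$ edges outside $T_f$. Moreover,
$$\sum_{l\ne0}w(l)^{h/(h-1)}\le2\omega+2\omega(h-1)=2h\omega.$$
So the sum in (7) is at most $(2h\omega)^\beta$. The lemma follows from $|M|\ge h/2-\beta$, $\beta\le h$ and $s=k+2$. ∎

### A.3 The correlation bound

**Proposition 1.** *Let $K$ be a large enough constant and let $m$ be large. Fix a position $e$. Let $g$ be, for each $\Omega$, a polynomial of degree at most $\Delta$ in the observed labels. Then*
$$|\mathbb E[W_e\,g]|\le\frac1{4\omega}\sqrt{\mathbb Eg^2}.$$

*Proof.* Write $\kappa(H)$ for the joint cumulant of $(W_f)_{f\in H}$.

*Step 1: reduction to cumulants.* This step is the method of Schramm and Wein (2022). Condition on a value of $\Omega$ with $e\notin\Omega$. Take $g$ multilinear and put $\gamma_F=\mathbb E[\partial_Fg(\mu)]$ for $F\subseteq\Omega$. By Taylor's formula,
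$$g(Y)=\sum_F\partial_Fg(\mu)\prod_{f\in F}(Y_f-\mu_f).$$
Given $\mu$, the products are orthogonal and each factor has variance at least $3/4$. Jensen's inequality then gives
$$\mathbb E[g^2\mid\Omega]\ge\sum_F(3/4)^{|F|}\gamma_F^2.$$

For $E\subseteq\Omega$, the moment–cumulant formula gives
$$\mathbb E\Bigl[W_e\prod_{f\in E}\mu_f\Bigr]=\sum_{F\subseteq E}(-\tfrac14)^{|F|}\kappa(F\cup\{e\})\ \mathbb E\prod_{f\in E\setminus F}\mu_f.$$
By linearity, $\mathbb E[W_eg\mid\Omega]=\sum_F(-1/4)^{|F|}\kappa(F\cup\{e\})\gamma_F$. Apply Cauchy–Schwarz first over $F$ and then over $\Omega$:
$$\bigl|\mathbb E[W_eg\,\mathbf 1_{e\notin\Omega}]\bigr|^2\le\Sigma\cdot\mathbb Eg^2,\qquad\Sigma=\sum_{H\ni e,\ |H|\le\Delta+1}p^{|H|-1}\kappa(H)^2.\tag8$$

*Step 2: a single cumulant.* Let $H$ have $h$ edges and cycle rank $\beta$. Then
$$\kappa(H)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{H'\in\mathcal P}\mathbb E\prod_{f\in H'}W_f,$$
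where $\mathcal P$ runs over partitions of the edges. If $H$ is disconnected, then $\kappa(H)=0$ by independence. A bridge of $H$ is a bridge of the part containing it, so $\kappa(H)=0$ also when $H$ has a bridge.

Edge-disjoint subgraphs have linearly independent cycle spaces, so $\sum_{H'\in\mathcal P}\beta(H')\le\beta$. Also $\sum_{\mathcal P}|\mathcal P|!\le h^h$. Lemma 3 therefore yields
$$|\kappa(H)|\le(Ch^2)^h\,\omega^{-sh/2+(s-1)\beta}.$$

*Step 3: summation.* A connected bridgeless $H$ has $h\ge4$, $1\le\beta\le h$, and $h-\beta+1\le h$ vertices. For given $h$ and $\beta$, at most $(2m)^{h-\beta-1}h^{2h}$ such graphs contain $e$. Since $pm=D$,
$$\Sigma\le\sum_{h=4}^{\Delta+1}(Ch^6)^hD^{h-1}\omega^{-sh}\sum_{\beta=1}^h\Bigl(\frac{\omega^{2s-2}}m\Bigr)^\beta.$$
By (3), the inner sum is at most $h\omega^{2s-2}/m\le h\omega^{s-2}$. Hence
$$\Sigma\le\omega^{-2}\sum_{h\ge4}\Bigl(\frac{C\Delta^6D}{\omega^s}\Bigr)^{h-1}\le\omega^{-2}\sum_{h\ge4}\Bigl(\frac CK\Bigr)^{h-1}.$$
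The constant $C$ does not depend on $K$, so we may choose $K$ with $\Sigma\le(8\omega)^{-2}$.

*Step 4: the case $e\in\Omega$.* By Cauchy–Schwarz, (5) and (3), for large $m$,
$$\bigl|\mathbb E[W_eg\,\mathbf 1_{e\in\Omega}]\bigr|^2\le\frac{Cp}\omega\,\mathbb Eg^2\le(8\omega)^{-2}\,\mathbb Eg^2.$$
Together with (8), this proves the proposition. ∎

Averaging over positions, every rule $g$ of degree $\Delta$ satisfies
$$\mathbb E\langle\mu,g\rangle\le\mu_0+\frac1{16\omega}.\tag9$$

### A.4 Proofs of Theorems 2 and 3

In both cases we show that
$$\mathbb E\max_{S\in\mathcal S_r}\langle\mu,S\rangle\ge\mu_0+\frac1{8\omega}.\tag{10}$$
With (9) this gives $\mathbb E[R(g)-R_r^*]\ge1/(32\omega)$, which is the required bound.

*Theorem 2.* Here $\mu_0=0$ and $r=k+2$. Put $S^\pm_{ij}=\operatorname{sign}(\theta_{ij}\pm1/(2\omega))$. The shift can be absorbed into $t_i$, so $S^-$ and $-S^+$ lie in $\mathcal S_r$ almost surely. Also $S_{ij}^+-S_{ij}^-=2\cdot\mathbf 1\{|\theta_{ij}|<1/(2\omega)\}$ almost surely, and $\mu_{ij}=-1/4$ on this event.

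The density of $t_i-z_j$ is at least $1/2$ on $[-1/2,1/2]$, and $|x_i\cdot y_j|\le1/8$. So the event has probability at least $1/(2\omega)$. The left side of (10) is therefore at least $\frac12\mathbb E\langle\mu,S^--S^+\rangle\ge1/(8\omega)$. ∎

*Theorem 3.* Here $\mu_{ij}=-1/16$ if $\|\theta_{ij}\|_{\mathbb T}<1/(2\omega)$, and $\mu_{ij}\ge1/16$ otherwise. We check that $\operatorname{sign}(\mu)\in\mathcal S_r$.

Split the rows into two groups according to whether $t_i<1/2$. For a given group and column $j$, all $\theta_{ij}$ lie in an interval of length $3/4$. At most one integer is within $1/(2\omega)$ of that interval. Call it $z^*_j$, choosing any integer if there is none. On this group,
$$\operatorname{sign}(\mu_{ij})=\operatorname{sign}\Bigl((\theta_{ij}-z_j^*)^2-\frac1{4\omega^2}\Bigr).$$
For each $j$, the argument on the right is a polynomial of degree at most two in the $s-1$ variables $(t_i,x_i)$. These polynomials form a space of dimension $s(s+1)/2$. The two groups together give rank at most $s(s+1)\le r$.

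Thus (LN) holds with $c=16$. By (5), the left side of (10) equals $\mathbb E|\mu_{ij}|=\mu_0+2/(16\omega)$. ∎

### A.5 Proof of Theorem 4

The reduction uses three known ideas. Trading dimension for modulus is due to Brakerski et al. (2013). Mixing over periods and then lifting a polynomial to a linear classifier comes from lower bounds for halfspaces with Massart noise (Diakonikolas & Kane, 2022; Diakonikolas et al., 2022). The hybrid argument is the one used for synthesizers (Naor & Reingold, 1999). The halfspace reductions reject samples depending on their labels. Under uniform sampling each row must serve every column, so we use an exact coupling instead.

**Parameters.** For a large constant $K$ put
$$\tau=\lceil K(\log m)/k\rceil,\qquad\ell=k\tau,\qquad Q=q^\tau,\qquad\varepsilon=\frac1{2Q^3+1}.$$
Then $K\log m\le\ell\le(K+1)\log m$ and $Q\to\infty$. Also $Q\le m^{C(\log\log m)/k}=m^{o(1)}$. It suffices to construct a prior under which the mean excess risk is at least $\varepsilon^2/10$.

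**Step 1: a coupling.** A *random frequency* is $\nu=j/P$, where $P$ is a uniform prime in $[Q,2Q]$ and $j$ is uniform on $\{1,\dots,P-1\}$.

Given $\nu$, sort $\mathcal A=\{0,\dots,Q^2-1\}$ by the fractional part $\{\nu A\}$, breaking ties by size. Let $\pi_\nu(A)\in\mathcal A$ be the position of $A$. Each residue class modulo $P$ has between $Q^2/P-1$ and $Q^2/P+1$ members of $\mathcal A$. Hence $\vartheta=\pi_\nu(A)/Q^2$ satisfies
$$|\vartheta-\{\nu A\}|\le\frac1P+\frac P{Q^2}\le\frac3Q.\tag{11}$$

Let $\operatorname{dig}_\nu(A)=(a_0,\dots,a_{\tau-1})$ be the first $\tau$ base-$q$ digits of $\vartheta$, so that
$$\|q^u\vartheta-a_u/q\|_{\mathbb T}\le1/q\qquad(0\le u<\tau).\tag{12}$$
Applied to each coordinate, this defines a map $\operatorname{dig}_\nu:\mathcal A^k\to\mathbb Z_q^\ell$ whose fibers all have the same size.

Index $\sigma\in\{-B,\dots,B\}^\ell$ by pairs $(h,u)$ with $1\le h\le k$ and $0\le u<\tau$. Define $V(\sigma)\in\mathbb Z^k$ by $V_h=\sum_uq^u\sigma_{h,u}$, so that $|V_h|\le2BQ/q$. For $A\in\mathcal A^k$, (11) and (12) give
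$$\Bigl\|\frac{\operatorname{dig}_\nu(A)\cdot\sigma}q-\nu\,A\cdot V(\sigma)\Bigr\|_{\mathbb T}\le\frac{\ell B+6kB}q\le\frac{7\ell B}q.\tag{13}$$
For large $m$ we also have $|A\cdot V(\sigma)|\le Q^3$.

**Step 2: the labels.** Fix $\rho\in(0,1/2]$. Draw independent latent variables: $A_i$ uniform on $\mathcal A^k$, $\sigma_j\sim\chi^{\otimes\ell}$, and $Z_j$ uniform on $\{-Q^3,\dots,Q^3\}$. Put
$$N_{ij}=A_i\cdot V(\sigma_j)-Z_j,\qquad\text{so that}\quad\mathbb P(N_{ij}=0)=\varepsilon.$$
For each position independently, draw a random frequency $\nu_{ij}$, an error $e_{ij}\sim\chi$ and a uniform $U_{ij}\in[0,1)$. Set
$$b_{ij}=\operatorname{dig}_{\nu_{ij}}(A_i)\cdot\sigma_j+e_{ij}\bmod q,\qquad\zeta_{ij}=\frac{b_{ij}+U_{ij}}q-\nu_{ij}Z_j.$$
Let $Y_{ij}=-1$ if $\|\zeta_{ij}\|_{\mathbb T}\le\rho/2$, and $Y_{ij}=1$ otherwise. Given the latent variables, the labels are independent. Call their mean matrix $\mu$.

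By (13), $\|\zeta_{ij}-\nu_{ij}N_{ij}\|_{\mathbb T}\le9\ell B/q\to0$. So for large $m$, $N_{ij}=0$ forces $Y_{ij}=-1$.

If $N_{ij}\ne0$, then $|N_{ij}|<Q^4$, so at most three primes in $[Q,2Q]$ divide $N_{ij}$. The number of primes in this interval tends to infinity. For every other prime $P$, the product $\nu_{ij}N_{ij}$ is uniform modulo one on $\{1/P,\dots,(P-1)/P\}$. Hence, uniformly in the latent variables,
$$\mu_{ij}=-1\ \text{ if }N_{ij}=0,\qquad\mu_{ij}\ge1-2\rho-o(1)\ \text{ if }N_{ij}\ne0.\tag{14}$$

**Step 3: indistinguishability.** Let $\mathbb E_0$ refer to independent labels, each equal to $-1$ with probability $\rho$. We claim that for each fixed $t$ we can choose $K$ so that every randomized statistic $T(Y)\in\{-1,0,1\}$ of circuit size $m^t$ satisfies, for large $m$,
$$|\mathbb ET-\mathbb E_0T|\le1/m.\tag{15}$$

In hybrid $j$, replace the values $b_{ij'}$ with $j'\le j$ by independent uniform elements of $\mathbb Z_q$. Hybrid $0$ is the law of Step 2. In hybrid $m$ the $\zeta_{ij}$ are independent and uniform modulo one, which gives the law under $\mathbb E_0$.

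Given $m$ challenge pairs $(a_i,b_i)$, draw the frequencies $\nu_{ij}$ for column $j$. Choose $A_i$ uniformly from $\operatorname{dig}_{\nu_{ij}}^{-1}(a_i)$. Because the fibers have equal size, $A_i$ is uniform and independent of $\nu_{ij}$. Set $b_{ij}=b_i$, and generate everything else from the $A_i$ as the hybrids prescribe. LWE pairs produce exactly hybrid $j-1$, and uniform pairs produce exactly hybrid $j$.

Accept with probability $(1+T)/2$. By averaging, all auxiliary randomness can be fixed without reducing the advantage. Since $Q=m^{o(1)}$, the resulting circuit has size $m^{t'}$, where $t'$ depends only on $t$. For $K$ large, (LWE) applies and gives $|\mathbb ET-\mathbb E_0T|\le2m\,2^{-c_0\ell}\le1/m$. This proves (15).

Below, $e$ denotes an independent uniform position.

**Step 4: case 2.** Take $\rho=(1-1/c)/4$. By (14), $|\mu_{ij}|\ge1/c$ and $\operatorname{sign}(\mu_{ij})=\operatorname{sign}(N_{ij}^2-1/2)$. Each column of $(N_{ij}^2-1/2)$ is a quadratic polynomial in $A_i\in\mathbb R^k$. This matrix therefore has rank at most $(k+1)(k+2)/2$, and (LN) holds.

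Draw $\Omega$, run $\hat\eta$, and put $T=\mathbf 1_{e\notin\Omega}\,Y_e(1-\hat\eta_e)/2$. Given the mean matrix, an unobserved label is independent of the output. Hence $\mathbb E_0T\ge0$ and $\mathbb ET=\frac12\mathbb E[\mathbf 1_{e\notin\Omega}\,\mu_e(1-\hat\eta_e)]$. Since $|\mu_e|-\mu_e\hat\eta_e\ge0$, the mean excess risk satisfies
$$\tfrac12\mathbb E\bigl[|\mu_e|-\mu_e\hat\eta_e\bigr]\ge\tfrac12\mathbb E\bigl[\mathbf 1_{e\notin\Omega}(|\mu_e|-\mu_e)\bigr]+\mathbb ET\ge(1-p)\varepsilon-\frac1m.$$
As $p\le1/2$ and $\varepsilon=m^{-o(1)}$, this exceeds $\varepsilon^2/10$ for large $m$.

**Step 5: case 1.** Take $\rho=1/2$. Keep each label independently with probability $\varepsilon/2$, and otherwise replace it by a fair sign. The new labels $Y'$ have mean $\mu'=\varepsilon\mu/2$. Under $\mathbb E_0$ they are independent fair signs.

Put $S^\pm=\operatorname{sign}(N\pm1/2)$. The shift can be absorbed into $Z_j$, so $S^-$ and $-S^+$ lie in $\mathcal S_{k+1}$. By (14),
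$$\mathbb E\max_{S\in\mathcal S_{k+1}}\langle\mu',S\rangle\ge\tfrac12\mathbb E\langle\mu',S^--S^+\rangle=\varepsilon^2/2.$$

Let $\tilde\eta$ be the output of the classifier when $Y'_e$ is replaced by a fresh fair sign, and put $T=\tilde\eta_eY'_e$. Then $\mathbb E_0T=0$, so (15) gives $\mathbb E[\mu'_e\tilde\eta_e]=\mathbb ET\le1/m$.

Given $\mu'$ and $e$, the replacement changes the law of the input by at most $|\mu'_e|/2\le\varepsilon/4$ in total variation. It thus changes the conditional mean of the prediction at $e$ by at most $\varepsilon/2$. Hence $\mathbb E\langle\mu',\hat\eta\rangle\le1/m+\varepsilon^2/4$. The mean excess risk is at least $\frac12(\varepsilon^2/4-1/m)\ge\varepsilon^2/10$ for large $m$. ∎
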